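# A large-update interior-point algorithm for semidefinite optimization with one factorization and $O(\sqrt n)$ rank-one scaling corrections per update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic primal-dual large-update algorithm for Semidefinite Optimization (SDO) problems of order $n$. In exact arithmetic, and from a strictly feasible point in a wide neighborhood of the central path, it needs $O(\sqrt n\log\frac n\varepsilon)$ iterations. The Newton matrix is formed and factorized only once per update of the barrier parameter, hence $O(\log\frac n\varepsilon)$ times. Between two updates, the $n\times n$ scaling matrix receives only $O(\sqrt n)$ corrections of rank one. More generally, $O(h)$ iterations and $O(n/h)$ corrections per update suffice for every $h\in[\sqrt n,n]$. For a single update, this trade-off is optimal in order among deterministic methods that access the data only through Newton systems.

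**Keywords.** Semidefinite optimization; Large-update method; Kernel function; Rank-one correction; Lower complexity bound.

**2010 Mathematics Subject Classification.** 90C51, 90C22, 90C60.

## 1. Introduction

An SDO problem asks for the minimum of a linear function over the positive semidefinite $n\times n$ matrices that satisfy $m$ linear equations. Polynomial Interior-Point Methods (IPMs) go back to Karmarkar [2] for Linear Optimization (LO). Nesterov and Nemirovskii [3] carried them over to SDO, and Nesterov and Todd [4] introduced the primal-dual scaling used below. An iteration of such a method chooses a scaling matrix, forms and factorizes the associated $m\times m$ Newton matrix, and solves a linear system with it. Forming and factorizing this matrix is usually the expensive part.

Peng, Roos and Terlaky [5] obtained the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for large-update methods by means of self-regular kernel functions. Bai, El Ghami and Roos [6] widened the class of kernels. Fathi-Hafshejani and Fakharzadeh [1] studied the family

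$$\psi_p(t)=\frac{t^2-1}{2}-\int_1^t\Big(\frac{e-1}{e^x-1}\Big)^p dx,\qquad p\ge1, \tag{1.1}$$

and reached the same bound for SDO with $p$ of order $\log n$. Their method needs a new factorization in every iteration.

The factor $\log n$ is known to be avoidable. Ai and Zhang [7] obtained $O(\sqrt n\log\frac n\varepsilon)$ iterations in a wide neighborhood, and Li and Terlaky [8] extended this to SDO; see also [9] for a kernel function approach to LO. These methods also change the whole scaling in every iteration. For $m\ll n$, the barrier of Song and Zhang [10] replaces $\sqrt n$ by $\sqrt m$, up to logarithmic factors.

Two approaches have been used to save factorizations. The first is Karmarkar's partial updating, which was developed for SDO by Jiang et al. [11], Huang et al. [12], and Song and Zhang [13]. It keeps the scaling close to that of the current iterate by low-rank corrections. Its analysis allows corrections of total rank about $n$ while the barrier parameter is halved. The second approach keeps the matrix fixed and recenters by a first-order method [14, 15]. In this way Jiang, Kyng and Zöcklein [16] recently solved LO with one matrix inversion per large update, using randomized coordinate steps on an explicit projection matrix.

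In this paper we combine the two approaches. For an arbitrary SDO problem, we carry out a large update with one factorization, $O(\sqrt n)$ iterations and $O(\sqrt n)$ rank-one corrections of the scaling. Relative to [1], the iteration bound drops by a factor $\log n$ and the number of factorizations by a factor $\sqrt n\log n$. Relative to partial updating, one change of full rank is still made, at the start of the update, but the rank needed during the update drops from about $n$ to $O(\sqrt n)$. We also prove a matching lower bound for deterministic methods that use the data only through Newton systems. To our knowledge, the published literature contains no such bounds for SDO.

Our search direction differs from that of [1]. It is a modified Douglas–Rachford step [17] for the barrier problem, an idea found in [14, 15]. It uses the Chen–Harker–Kanzow–Smale parametrization of the centering condition, as does [16]. We add a rule that rescales one eigendirection at a time, and a potential function that pays for each rescaling.

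Section 2 collects the basic facts and states the outer algorithm. Section 3 introduces the scalar functions that we need, and Section 4 describes the effect of a barrier update. The inner iteration is defined and analyzed in Section 5. Sections 6 and 7 contain the upper and lower complexity bounds, and Section 8 concludes.

We write $\mathbb S^n$ for the symmetric matrices of order $n$, $E$ for the identity, $A\bullet B=\mathrm{Tr}(AB^T)$, and $\succeq$ for the Löwner order. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. A scalar function acts on a symmetric matrix through its eigenvalues. Arithmetic is exact, and a spectral decomposition is counted as $O(n^3)$ operations.

## 2. Preliminaries

We consider the pair

$$(P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},$$

$$(D)\quad\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$

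where $C,A_i\in\mathbb S^n$ and the $A_i$ are linearly independent. The duality gap of a feasible pair is $X\bullet S$. For $X,S\succ0$ and $\mu>0$, the Nesterov–Todd scaling is given by

$$D=\big[X^{\frac12}(X^{\frac12}SX^{\frac12})^{-\frac12}X^{\frac12}\big]^{\frac12},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$

The matrices $V^2$ and $XS/\mu$ have the same eigenvalues.

We also use scalings that do not belong to the current point. For an invertible matrix $G$, put

$$\tilde X=\frac{G^{-1}XG^{-T}}{\sqrt\mu},\qquad \tilde S=\frac{G^TSG}{\sqrt\mu},\qquad \bar A_i=G^TA_iG,\qquad W=GG^T.$$

We call $W$ the *scaling matrix*. Note that $\tilde X\bullet\tilde S=X\bullet S/\mu$. The Newton system with right-hand side $Q\in\mathbb S^n$ is

$$\bar A_i\bullet D_X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=Q. \tag{2.1}$$

It reduces to $M(W)\Delta y=-(A_i\bullet GQG^T)_{i}$, where the *Newton matrix* $M(W)=(\mathrm{Tr}(A_iWA_jW))_{ij}$ is positive definite. The solution is unique, and $D_X\bullet D_S=0$. A step of size $\alpha$ preserves the linear constraints and has the form

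$$X_+=X+\alpha\sqrt\mu\,GD_XG^T,\quad y_+=y+\alpha\sqrt\mu\,\Delta y,\quad S_+=S+\alpha\sqrt\mu\,G^{-T}D_SG^{-1}. \tag{2.2}$$

**Definition 2.1.** A *factorization* computes $M(W)$ and its Cholesky factor from scratch. A *back-solve* solves (2.1) with the available factor. A *correction* replaces $W$ by $W_+=W+cww^T\succ0$, where $c\in\mathbb R$ and $w\in\mathbb R^n$, and updates the factor.

**Lemma 2.2.** *Let $\mathrm{nnz}\le mn^2$ be the number of nonzero entries in $A_1,\dots,A_m$. Then*

i) *a factorization costs $O(\min\{mn^3+m^2n^2,\mathrm{nnz}^2\}+m^3)$ operations;*

ii) *a back-solve costs $O(\mathrm{nnz}+m^2+n^3)$ operations;*

iii) *a correction costs $O(\mathrm{nnz}+m^2n+n^3)$ operations.*

*Proof.* The first two counts follow from the formulas above. For the third, let $K=[A_1w,\dots,A_mw]$. Expanding the trace gives

$$M(W_+)=M(W)+cK^T(W+W_+)K .$$

The last term is a sum of $n$ rank-one matrices of the same sign, so all intermediate matrices are positive definite. Each rank-one term is incorporated into the Cholesky factor in $O(m^2)$ operations [18]. □

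The next lemma will keep the iterates away from the boundary. Let

$$\mathcal K=\Big\{(X,S,t)\in\mathbb S^n\times\mathbb S^n\times\mathbb R:\ \begin{pmatrix}X&tE\\ tE&S\end{pmatrix}\succeq0\Big\}.$$

**Lemma 2.3.** *The set $\mathcal K$ is a convex cone with the following properties.*

i) *$(X,S,0)\in\mathcal K$ whenever $X,S\succeq0$.*

ii) *For $t>0$, $(X,S,t)\in\mathcal K$ if and only if $X,S\succ0$ and $\lambda_{\min}(XS)\ge t^2$.*

iii) *If $(X,S,t)\in\mathcal K$ and $\Gamma\succ0$, then $(\Gamma^{-1}X\Gamma^{-1},\Gamma S\Gamma,t)\in\mathcal K$.*

*Proof.* Convexity and (i) are clear, and (iii) is a congruence by $\mathrm{diag}(\Gamma^{-1},\Gamma)$. Let $t>0$. If the block matrix is positive semidefinite and $Xu=0$, then $(u,0)$ lies in its kernel, so $tu=0$. Thus $X\succ0$. For $X\succ0$, the Schur complement shows that membership in $\mathcal K$ means $S\succeq t^2X^{-1}$, which gives (ii). □

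The outer loop is the usual one. The proximity function $\Psi$ is defined in Section 3, and the inner iteration in Section 5.

**Algorithm 1: Large-update IPM with rank-one corrections**

> **Input:** a threshold $\tau>0$; an accuracy $\varepsilon>0$; an update parameter $\theta\in(0,1)$; a radius $h\ge2$; a strictly feasible $(X^0,y^0,S^0)$ and $\mu^0>0$ with $\Psi(X^0,S^0,\mu^0)\le\tau$.
>
> Set $(X,y,S,\mu):=(X^0,y^0,S^0,\mu^0)$. **While** $(n+2\tau)\mu>\varepsilon$, perform the following outer iteration:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. Initialize the auxiliary variables by (5.1), and perform one factorization.
> 3. **While** $\Psi(X,S,\mu)>\tau$, perform an inner iteration (Algorithm 2).

## 3. The limiting kernel function and its properties

As $p\to\infty$, the kernel functions (1.1) converge pointwise to

$$\psi(t)=\frac{t^2-1}{2}\quad(t\ge1),\qquad\psi(t)=+\infty\quad(0<t<1).$$

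We use this limit only to measure proximity. It induces

$$\Psi(X,S,\mu)=\sum_{i=1}^n\psi(\lambda_i(V))=\begin{cases}\frac12\big(X\bullet S/\mu-n\big),&V\succeq E,\\ +\infty,&\text{otherwise.}\end{cases} \tag{3.1}$$

Let $\Psi_p$ be the proximity function induced by $\psi_p$. Since $\psi_p\le\psi$, the condition $\Psi\le\tau$ implies $\Psi_p\le\tau$ for all $p$.

The starting point $X^0=S^0=E$, $\mu^0=1$ of the self-dual embedding [19] has $\Psi=0$. The next lemma shows that every starting point admitted in the $O(\sqrt n\log n\log\frac n\varepsilon)$ bound of [1] is admitted here too, with a suitable $\tau=\Theta(n)$.

**Lemma 3.1.** *Let $n\ge2$, $p-1=\Omega(\log n)$ and $\Psi_p(X^0,S^0,1)\le\tau'=O(n)$. Then $\mu^0:=\lambda_{\min}(X^0S^0)$ satisfies $\mu^0=\Theta(1)$ and $\Psi(X^0,S^0,\mu^0)=O(n)$.*

*Proof.* On $[0,1]$ we have $e^x-1\le(e-1)x$. Hence, for $t\le\frac12$,

$$\psi_p(t)\ge-\tfrac12+\int_t^{2t}x^{-p}dx\ge\tfrac12\big((2t)^{1-p}-1\big).$$

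It follows that $\sqrt{\mu^0}\ge\frac12(2\tau'+1)^{-1/(p-1)}=\Omega(1)$. Since $\psi_p''\ge1$, we also have $\psi_p(t)\ge\frac12(t-1)^2$. Therefore $n\mu^0\le X^0\bullet S^0\le(\sqrt n+\sqrt{2\tau'})^2=O(n)$. Now apply (3.1). □

The search direction and its analysis involve the constant $\gamma=\frac54$ and the functions

$$\rho(z)=\sqrt{z^2+4},\qquad \xi(z)=\frac{\rho(z)+z}{2},\qquad \phi(z)=10h-1+z+\frac{\rho(z)}2 .$$

Here $\xi$ is the inverse of $t\mapsto t-1/t$, the derivative of the logarithmic kernel function. We have $\xi(0)=1$, $\phi(0)=10h$ and

$$\xi(z)\xi(-z)=1,\qquad \xi(z)-\xi(-z)=z,\qquad \xi(z)+\xi(-z)=\rho(z). \tag{3.2}$$

**Lemma 3.2.** *Let $h\ge2$ and $Z,Z'\in\mathbb S^n$. Then*

i) *$\|\rho(Z)\|^2=\|Z\|^2+4n$ and $\|\rho(Z')-\rho(Z)\|\le\|Z'-Z\|$;*

ii) *$\phi(z)\ge8h=\phi(0)/\gamma$ for $|z|\le3h$;*

iii) *$\phi(z)\ge\gamma\phi(0)$ for $z\ge2h$;*

iv) *$0\le\rho(z)-\gamma-\gamma^{-1}\le|z|$ for $|z|\ge2h$.*

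*Proof.* The identity in (i) is immediate. Given spectral decompositions $Z=\sum z_iu_iu_i^T$ and $Z'=\sum z_j'v_jv_j^T$, we have

$$\|\rho(Z')-\rho(Z)\|^2=\sum_{i,j}\big(\rho(z_j')-\rho(z_i)\big)^2(u_i^Tv_j)^2 .$$

The same formula holds with the identity function in place of $\rho$, and $|\rho'|\le1$. This proves (i).

For the other parts we use $|z|\le\rho(z)\le|z|+2$. In (ii) this gives $\phi(z)\ge10h-1-\frac32h\ge8h$. In (iii) it gives $\phi(z)\ge13h-1\ge\frac{25}2h$. Part (iv) follows from $2\le\gamma+\gamma^{-1}\le4\le|z|$. □

## 4. The growth of the proximity function

A barrier update increases $\Psi$. It also creates slack in the inequality $V\succeq E$, and the inner iterations will use this slack.

**Lemma 4.1.** *Suppose that $\Psi(X,S,\mu)\le\tau$, and let $V_0$ and $\Psi_0$ be the values of $V$ and $\Psi$ after the update $\mu:=(1-\theta)\mu$. Put*

$$\omega_0=\frac{10h\sqrt{1-\theta}}{1-\sqrt{1-\theta}},\qquad\kappa=\frac1{\theta\sqrt{1-\theta}} .$$

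*Then*

$$\omega_0V_0-10hE\succeq\omega_0E,\qquad 2\omega_0\Psi_0+n\le40\kappa h(n+\tau).$$

*Proof.* We have $V_0\succeq(1-\theta)^{-1/2}E$ and $\omega_0\big((1-\theta)^{-1/2}-1\big)=10h$. This gives the first inequality.

By (3.1), $2\Psi_0\le(n+2\tau)/(1-\theta)$. Since $1-\sqrt{1-\theta}\ge\theta/2$, we also have $\omega_0\le20h\sqrt{1-\theta}/\theta$. Thus $2\omega_0\Psi_0\le20\kappa h(n+2\tau)$. Adding $n\le20\kappa hn$ completes the proof. □

## 5. The inner iteration and its step size

Besides $(X,y,S)$, the inner loop keeps an invertible matrix $G$, a weight $\omega>0$, and matrices $Z,F_X,F_S\in\mathbb S^n$. After each barrier update we set

$$G:=D,\qquad\omega:=\omega_0,\qquad Z:=F_X:=F_S:=0. \tag{5.1}$$

The pair $(\xi(Z),\xi(-Z))$ is a perfectly centered, but in general infeasible, target for $(\tilde X,\tilde S)$. The deviations from this target accumulate in $Z$. We change the scaling only in those directions in which $Z$ has become large. The matrices $F_X$ and $F_S$ carry a nonlinear remainder over to the next iteration.

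**Algorithm 2: One inner iteration**

> 1. For $\beta\ge0$, let $(D_X,\Delta y,D_S)$ solve (2.1) with
> $$Q=\beta\big(\rho(Z)-\tilde X-\tilde S\big)+F_X+F_S,$$
> and put $H=D_X+\beta(\tilde X-\xi(Z))-F_X$. Choose the largest $\beta\in[0,\frac13]$ for which $\|H\|\le h$.
> 2. Put $\omega_+=\omega+\beta$, and take the step (2.2) with $\alpha=1/\omega_+$.
> 3. Compute a spectral decomposition $\hat Z:=Z+H=\sum_iz_iu_iu_i^T$, and let $J=\{i:|z_i|>2h\}$. Put $\gamma_i=\gamma^{\operatorname{sign}z_i}$ for $i\in J$ and $\gamma_i=1$ otherwise. Put
> $$\Gamma=\sum_i\gamma_i^{1/2}u_iu_i^T,\qquad F=\tfrac12\big(\rho(\hat Z)-\rho(Z)\big).$$
> 4. Replace $\omega,G,Z,F_X,F_S$ by $\omega_+$ and
> $$G_+=G\Gamma,\qquad Z_+=\sum_{i\notin J}z_iu_iu_i^T,\qquad F_X^+=\Gamma^{-1}F\Gamma^{-1},\qquad F_S^+=\Gamma F\Gamma .$$

The direction and $H$ are affine in $\beta$. Step 1 therefore requires two back-solves and the solution of a scalar quadratic equation. Step 4 requires $|J|$ corrections, because

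$$W_+=W+\sum_{i\in J}(\gamma_i-1)(Gu_i)(Gu_i)^T .$$

We call the iteration *full* if $\beta=\frac13$ and *truncated* otherwise.

**Lemma 5.1.** *At the start of each inner iteration we have $\|Z\|_2\le2h$, and there is a number $f\in[0,h/2]$ such that*

$$F_X\bullet F_S=f^2,\qquad\max\{\|F_X\|,\|F_S\|\}\le\gamma f,\qquad\|F_X-F_S\|\le f/2 .$$

*Its value after the iteration is $f_+=\|F\|\le\|H\|/2$.*

*Proof.* Initially the claims hold with $f=0$. After an iteration, $\|Z_+\|_2\le2h$ by the definition of $J$. Lemma 3.2(i) gives $\|F\|\le\|H\|/2\le h/2$. In the basis $(u_i)$, the entries of $F_X^+$ and $F_S^+$ are $F_{ij}/g_{ij}$ and $g_{ij}F_{ij}$, where $g_{ij}=\sqrt{\gamma_i\gamma_j}\in[\gamma^{-1},\gamma]$. The claims follow since $\gamma-\gamma^{-1}<\frac12$. □

**Lemma 5.2.** *Step 1 is well defined and gives $\beta>0$. In a truncated iteration, $\|H\|=h$. Moreover, $\eta:=(H+F_X)\bullet(F_S-H)$ satisfies*

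$$\frac\eta\beta\le-\frac{21}8\|H\|^2+\frac92f^2. \tag{5.2}$$

*Proof.* For every $\beta\ge0$, Lemma 5.1 gives

$$\eta\le-\|H\|^2+\tfrac12f\|H\|+f^2\le-\tfrac78\|H\|^2+\tfrac32f^2. \tag{5.3}$$

At $\beta=0$ we have $H+F_X=D_X$ and $F_S-H=D_S$, so $\eta=0$. Then (5.3) yields $\|H\|^2\le\frac{12}7f^2<h^2$. The first two assertions follow by continuity in $\beta$.

If $\beta=\frac13$, then (5.2) is (5.3) multiplied by 3. If $\beta<\frac13$, then $\|H\|=h\ge2f$ and the right-hand side of (5.3) is negative. Since $1/\beta>3$, (5.2) holds again. □

It is convenient to write $P_X=\beta\tilde X+D_X$ and $P_S=\beta\tilde S+D_S$. The definitions of $Q$ and $H$, together with (3.2), give

$$P_X=\beta\xi(Z)+H+F_X,\qquad P_S=\beta\xi(-Z)-H+F_S. \tag{5.4}$$

Let $\hat X=\tilde X+D_X/\omega_+$ and $\hat S=\tilde S+D_S/\omega_+$ denote the new iterate in the old scaling. Then

$$\omega_+\hat X=\omega\tilde X+P_X,\qquad\omega_+\hat S=\omega\tilde S+P_S. \tag{5.5}$$

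In the new scaling, the iterate is $\tilde X_+=\Gamma^{-1}\hat X\Gamma^{-1}$ and $\tilde S_+=\Gamma\hat S\Gamma$.

**Lemma 5.3.** *All inner iterates are strictly feasible and satisfy $V\succeq E$. In particular, $2\Psi=\tilde X\bullet\tilde S-n\ge0$.*

*Proof.* We show by induction that

$$\big(\omega\tilde X+F_X-\phi(Z),\ \ \omega\tilde S+F_S-\phi(-Z),\ \ \omega\big)\in\mathcal K. \tag{5.6}$$

Initially $\tilde X=\tilde S=V_0$, and (5.6) follows from Lemmas 4.1 and 2.3.

Assume (5.6). By (3.2), the triple $\beta(\xi(Z),\xi(-Z),1)$ lies in $\mathcal K$, and we add it to (5.6). Using (5.4), (5.5) and the identities $\phi(\pm\hat Z)-\phi(\pm Z)=\pm H+F$, we obtain

$$\big(\omega_+\hat X+F-\phi(\hat Z),\ \ \omega_+\hat S+F-\phi(-\hat Z),\ \ \omega_+\big)\in\mathcal K. \tag{5.7}$$

All eigenvalues of $\hat Z$ satisfy $|z_i|\le3h$. For $i\in J$, Lemma 3.2(ii) and (iii) give $\phi(z_i)/\gamma_i\ge\phi(0)$ and $\gamma_i\phi(-z_i)\ge\phi(0)$. Hence

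$$\Gamma^{-1}\phi(\hat Z)\Gamma^{-1}\succeq\phi(Z_+),\qquad\Gamma\phi(-\hat Z)\Gamma\succeq\phi(-Z_+).$$

We apply Lemma 2.3(iii) to (5.7), and then add the two positive semidefinite differences by Lemma 2.3(i). This gives (5.6) for the new values.

Finally, $\phi(\pm Z)\succeq8hE$, while $\|F_X\|$ and $\|F_S\|$ are at most $\frac58h$. Thus (5.6) implies $(\omega\tilde X,\omega\tilde S,\omega)\in\mathcal K$. The matrix $\tilde X\tilde S$ is similar to $XS/\mu$, so Lemma 2.3(ii) completes the proof. □

The proximity need not decrease in every iteration. We work instead with the potential

$$\Phi=2\omega\Psi+\frac14\|\rho(Z)\|^2+q+\frac92f^2,\qquad\text{where}\quad q=\xi(Z)\bullet F_S+\xi(-Z)\bullet F_X .$$

**Lemma 5.4.** *We always have $\Phi\ge2\omega\Psi\ge0$, and every inner iteration satisfies*

$$\Phi_+\le\Phi-\frac14\|H\|^2-\frac{h^2}2|J|. \tag{5.8}$$

*Proof.* Since $\xi(z)^2+\xi(-z)^2\le\rho(z)^2$, Lemma 5.1 gives

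$$|q|\le\sqrt2\,\gamma f\,\|\rho(Z)\|\le\tfrac14\|\rho(Z)\|^2+\tfrac{25}8f^2 .$$

This proves the first assertion. For the second, we treat the terms of $\Phi$ in turn.

Because $D_X\bullet D_S=0$, we have

$$\omega_+\hat X\bullet\hat S=\omega_+\tilde X\bullet\tilde S+\tilde X\bullet D_S+\tilde S\bullet D_X=\omega\tilde X\bullet\tilde S+\frac{P_X\bullet P_S}\beta .$$

By (5.4) and (3.2), $P_X\bullet P_S=\beta^2n+\beta(q-Z\bullet H)+\eta$. Therefore

$$2\omega_+\Psi_+-2\omega\Psi=q-Z\bullet H+\eta/\beta. \tag{5.9}$$

Put $a=\|\hat Z\|^2-\|Z\|^2=2Z\bullet H+\|H\|^2$ and $\delta=(\sum_{i\in J}z_i^2)^{1/2}$. Lemma 3.2(i) gives

$$\|\rho(Z_+)\|^2-\|\rho(Z)\|^2=a-\delta^2. \tag{5.10}$$

Next, $q_+=N\bullet F$, where $N=\Gamma\xi(Z_+)\Gamma+\Gamma^{-1}\xi(-Z_+)\Gamma^{-1}$. The eigenvalue of $N$ on $u_i$ is $\rho(z_i)$ for $i\notin J$ and $\gamma+\gamma^{-1}$ for $i\in J$. By Lemma 3.2(iv), $\|N-\rho(\hat Z)\|\le\delta$. Taking squared norms in $\rho(Z)=\rho(\hat Z)-2F$ shows that $\rho(\hat Z)\bullet F=\frac a4+f_+^2$. Thus

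$$q_+\le\tfrac a4+f_+^2+\delta f_+\le\tfrac a4+3f_+^2+\tfrac18\delta^2. \tag{5.11}$$

We now combine (5.9)–(5.11) with (5.2). The terms in $q$, $f^2$ and $Z\bullet H$ cancel, and we are left with

$$\Phi_+-\Phi\le-\frac{17}8\|H\|^2+\frac{15}2f_+^2-\frac18\delta^2 .$$

Since $f_+^2\le\frac14\|H\|^2$ and $\delta^2\ge4h^2|J|$, this proves (5.8). □

## 6. Iteration complexity

We first count the work in one outer iteration.

**Theorem 6.1.** *Let $\tau>0$, $\theta\in(0,1)$, $h\ge2$ and $\kappa=1/(\theta\sqrt{1-\theta})$. In every outer iteration of Algorithm 1, the number $L$ of inner iterations and the number $R$ of corrections satisfy*

$$L\le1+\frac{60\kappa h(n+\tau)}{\tau}+\frac{160\kappa(n+\tau)}h,\qquad R\le\frac{80\kappa(n+\tau)}h .$$

*Proof.* By (5.1) and Lemma 4.1, the initial potential is $\Phi_0=2\omega_0\Psi_0+n\le40\kappa h(n+\tau)$. By Lemma 5.4, the potential is nonnegative and nonincreasing.

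Summing (5.8) gives $R\le2\Phi_0/h^2$. Each truncated iteration lowers $\Phi$ by at least $h^2/4$, so there are at most $4\Phi_0/h^2$ of them.

An inner iteration starts only if $\Psi>\tau$, and then $2\omega\tau<\Phi\le\Phi_0$. The weight $\omega$ never decreases, and each full iteration raises it by $\frac13$. Hence there are at most $1+3\Phi_0/(2\tau)$ full iterations. Adding the two counts proves the bound on $L$. □

Our main result follows.

**Theorem 6.2.** *Let $\theta\in(0,1)$ be fixed, $\tau=\Theta(n)$, $h\ge2$ and $0<\varepsilon\le\frac12$. Suppose that the starting point is strictly feasible, with $\Psi(X^0,S^0,\mu^0)\le\tau$ and $\mu^0=O(1)$. Then Algorithm 1 returns a strictly feasible pair with $X\bullet S\le\varepsilon$ after $O(\log\frac n\varepsilon)$ outer iterations. Each of them uses one factorization, $O(h+n/h)$ inner iterations and $O(n/h)$ corrections. In particular, for $h=2\sqrt n$ the algorithm needs*

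$$O\Big(\log\frac n\varepsilon\Big)\ \text{factorizations}\qquad\text{and}\qquad O\Big(\sqrt n\log\frac n\varepsilon\Big)\ \text{iterations, back-solves and corrections.}$$

*Proof.* Every outer iteration ends with $\Psi\le\tau$, so that $X\bullet S\le(n+2\tau)\mu$. After $k$ outer iterations we have $\mu\le e^{-k\theta}\mu^0$. The algorithm has therefore stopped once $k\ge\frac1\theta\log\frac{(n+2\tau)\mu^0}\varepsilon$. The remaining claims follow from Lemma 5.3 and Theorem 6.1. □

**Corollary 6.3.** *Under the assumptions of Theorem 6.2, the following operation counts hold for one outer iteration.*

i) *For $h=2\sqrt{m+n}$, all inner iterations together, corrections included, cost $O(\sqrt{m+n}\,(mn^2+n^3))$.*

ii) *If $m\ge\sqrt n$ and $h=2\sqrt n$, the whole outer iteration costs $O(mn^3+m^2n^2)$.*

iii) *If $m\ge n$, $\mathrm{nnz}=O(m)$ and $h=2m/\sqrt n$, the whole outer iteration costs $O(m^3+mn^{5/2})$.*

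*Proof.* Apart from its back-solves and corrections, an inner iteration costs $O(n^3)$, as does the computation of $D$. By Lemma 2.2, the inner loop costs

$$O\big((h+n/h)(\mathrm{nnz}+m^2+n^3)+m^2n^2/h\big).$$

Substitute the three values of $h$ and use $m\le n^2$. For (ii) and (iii), add the cost in Lemma 2.2(i). □

The bound in (ii) is the cost of a single inner iteration of [1] on dense data. Case (iii) covers, for example, the Lovász theta problem of a graph with at least $n$ edges.

## 7. A matching lower bound

We now show that the product of the two counts in Theorem 6.2 cannot be reduced in order when $\sqrt n\le h\le n$.

For a subspace $\mathcal L\subseteq\mathbb S^n$, let the $A_i$ be a basis of $\mathcal L$, and put $C=E$ and $b_i=A_i\bullet E$. The feasible pairs are the positive semidefinite $X\in E+\mathcal L^\perp$ and $S\in E+\mathcal L$. The pair $(E,E)$ lies on the central path and has gap $n$.

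A *Newton query* is a pair $(W,Q)$ with $W\succ0$ and $Q\in\mathbb S^n$. Its answer is the unique $(\Delta X,\Delta S)\in\mathcal L^\perp\times\mathcal L$ with $\Delta X+W\Delta SW=Q$. This is (2.1) in unscaled form.

**Definition 7.1.** A deterministic method has *type $(B,R)$* if it learns about $\mathcal L$ only from at most $B$ adaptive Newton queries, and the ranges of all its matrices $W-E$ together span a space of dimension at most $R$. Its other computations are unrestricted.

Take $X^0=S^0=E$, $\mu^0=1$, $\tau=n/2$ and $\theta=7/8$. One outer iteration of Algorithm 1 then reaches $X\bullet S\le n/4$. For $\max\{2,\sqrt n\}\le h\le n$, it has type $(O(h),O(n/h))$.

**Theorem 7.2.** *Suppose that a method of type $(B,R)$ returns, for every $\mathcal L\subseteq\mathbb S^n$, a feasible pair with $X\bullet S\le n/4$. Then $(B+1)(R+1)>n/10^4$.*

*Proof.* We use a resisting oracle in the manner of Nemirovski and Yudin [20]. Assume that $(B+1)(R+1)\le n/10^4$, and that exactly $B$ queries are made. Put

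$$d=\lfloor n/12\rfloor,\quad r=48(R+1),\quad n_0=n-2(d+r),\quad\ell=2B+1,\quad\sigma=4\sqrt{r\ell}.$$

Then $d\ge n/24$, and

$$r\le d,\qquad8r\ell<n/12,\qquad dr\ge2(nR+B+1)+\ell. \tag{7.1}$$

*The instances.* Let $\mathcal H=\mathbb R^{d\times r}$, fix $Y_0\in\mathcal H$ of norm one, and write $[Y]=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. For an orthogonal linear map $T$ of $\mathcal H$, let $\mathcal L(T)$ consist of the matrices

$$\mathrm{diag}\big(-tE_{n_0},\ \ N+[Y+TY],\ \ [Y-TY-t\sigma Y_0]\big), \tag{7.2}$$

where $t\in\mathbb R$, $Y\in\mathcal H$, and $N=\mathrm{diag}(N_1,N_2)$ with $N_1\in\mathbb S^d$ and $N_2\in\mathbb S^r$. Thus $\mathcal L(T)=\mathcal L_0(T)+\mathbb RA_0$, where $\mathcal L_0(T)$ is the part with $t=0$ and $A_0=\mathrm{diag}(-E_{n_0},0,-\sigma[Y_0])$.

*What a query reveals.* Let $(W_1,Q_1),\dots,(W_j,Q_j)$ be the first $j$ queries, and let $U_j$ be the span of the ranges of $W_1-E,\dots,W_j-E$. Let $\mathcal M_j$ be the span of $A_0,Q_1,\dots,Q_j$ and of all $uv^T+vu^T$ with $u\in U_j$ and $v\in\mathbb R^n$. Then $\dim\mathcal M_j\le nR+B+1$. The $j$-th answer satisfies

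$$\Delta X+\Delta S=Q_j+\Delta S-W_j\Delta SW_j\in\mathcal M_j .$$

Hence two subspaces whose orthogonal projections agree on $\mathcal M_j$ give the same answer.

For $Q\in\mathbb S^n$, let $Q',Q''\in\mathcal H$ be its submatrices in the positions of $Y+TY$ and $Y-TY$ in (7.2). The projection $\Pi_0Q$ onto $\mathcal L_0(T)$ copies $N$ from $Q$ and has

$$4Y=Q'+Q''+T^{-1}(Q'-Q''),\qquad4TY=T(Q'+Q'')+Q'-Q''.$$

The projection onto $\mathcal L(T)$ is $\Pi_0Q+(A\bullet Q)A/\|A\|^2$, where $A=A_0-\Pi_0A_0\neq0$.

Let $\mathcal H_j$ be the span of all $Q'$ and $Q''$ with $Q\in\mathcal M_j$. These spaces increase with $j$ and have dimension at most $2(nR+B+1)$. We have shown that the $j$-th answer is determined by the restrictions of $T$ and $T^{-1}$ to $\mathcal H_j$.

*The adversary.* When the $j$-th query is posed, choose orthonormal $Y_j,Y_{-j}\in\mathcal H$ that are orthogonal to $\mathcal H_j$ and to all earlier $Y_i$. This is possible by (7.1). At the end, define the orthogonal maps $T_+$ and $T_-$ by

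$$T_\pm Y_i=Y_{i+1}\quad(-B\le i<B),\qquad T_\pm Y_B=\pm Y_{-B},$$

and as the identity on the orthogonal complement of the $Y_i$. Every $Y\in\mathcal H_j$ is orthogonal to all $Y_i$ with $|i|\ge j$, so

$$T_\pm Y=Y+\sum_{|i|<j}(Y\bullet Y_i)(Y_{i+1}-Y_i),\qquad T_\pm^{-1}Y=Y+\sum_{|i|<j}(Y\bullet Y_i)(Y_{i-1}-Y_i).$$

These expressions depend neither on the sign nor on later choices. Each query can therefore be answered at once, consistently with both $\mathcal L(T_+)$ and $\mathcal L(T_-)$. The method returns the same pair $(X,S)$ on the two instances, and this pair is feasible for both.

*The instance $T_+$.* The matrix $\zeta=\sum_iY_i$ is fixed by $T_+$ and has norm $\sqrt\ell$. Write $S-E$ in the form (7.2), and let $Y'=Y-T_+Y-t\sigma Y_0$. From $E+[Y']\succeq0$ we get $\|Y'\|_2\le1$, and so $\|Y'\|\le\sqrt r$. Consequently $|t|\sigma=|Y'\bullet\zeta|\le\sqrt{r\ell}$. This means $|t|\le\frac14$, and hence $\mathrm{Tr}(S)\ge\frac34n_0$.

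*The instance $T_-$.* Take $t=1$ and $Y=\frac\sigma2\big(\sum_{i\ge0}Y_i-\sum_{i<0}Y_i\big)$. Then $Y-T_-Y=\sigma Y_0$. The matrix $\bar Y=Y+T_-Y$ has norm at most $\sigma\sqrt\ell$, so the sum of its singular values is at most $\sigma\sqrt{r\ell}=4r\ell$. The absolute value $|[\bar Y]|$ is block diagonal, and we may take $N=|[\bar Y]|-E$. This gives the dual feasible slack

$$S^*=\mathrm{diag}\big(0,\ |[\bar Y]|+[\bar Y],\ E_{d+r}\big),\qquad\mathrm{Tr}(S^*)\le8r\ell+d+r .$$

Finally, $X-E$ is orthogonal to $S-S^*\in\mathcal L(T_-)$, and $X\bullet S^*\ge0$. By (7.1),

$$X\bullet S\ge\mathrm{Tr}(S)-\mathrm{Tr}(S^*)\ge\frac34n-\frac52(d+r)-8r\ell>\frac34n-\frac5{12}n-\frac1{12}n=\frac n4 .$$

This contradicts the assumption on the method. □

In this model, a method with $O(\sqrt n)$ back-solves must therefore change the scaling by total rank $\Omega(\sqrt n)$. A method that keeps the initial scaling needs $\Omega(n)$ back-solves.

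## 8. Concluding remarks

From a strictly feasible point with $\Psi=O(n)$, a large update for SDO needs only one factorization, followed by $O(\sqrt n)$ back-solves and $O(\sqrt n)$ rank-one corrections of the scaling matrix. This replaces the $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations and factorizations of [1] by $O(\sqrt n\log\frac n\varepsilon)$ iterations and $O(\log\frac n\varepsilon)$ factorizations.

The lower bound concerns one update by a deterministic method with access to Newton systems only, and its instances have $m$ of order $n^2$. For $m\ll n$, the iteration bound of [10] is smaller than ours. Our operation counts use classical matrix multiplication, and we make no claim against the fast running times of [13, 16]. The constants have not been optimized, and we report no numerical experiments.
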